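# Beyond $\mathcal H$-Consistency Bounds: Optimal Rates for Convex Surrogates under Model Margin and Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the best classification rate of any learner that accesses a convex set of conditional probability models by minimizing convex surrogates over it. The learner may solve polynomially many such problems, each designed after seeing the data and the earlier solutions. Let $m$ be the sample size, $p$ the fat-shattering exponent and $\kappa$ the noise exponent, and set $q=\max\{1,p\}$ and $\nu=p+\max\{2,p\}$. The optimal rate is
$$m^{-\frac{1+\kappa}{\nu+q\kappa}}\ \text{ under Model Margin (MM) noise},\qquad m^{-\frac{1+\kappa}{\nu+\kappa}}+m^{-\frac1q}\ \text{ under Tsybakov noise}.$$
One multi-class algorithm attains both rates without knowing $p$, $\kappa$ or which condition holds. For $\kappa>0$, it improves polynomially on the rate given by enhanced $\mathcal H$-consistency bounds, for all $p$ under Tsybakov noise and for $p<2$ under MM noise. The matching lower bounds need no complexity assumption, and their exponents persist for $\exp(m^{o(1)})$ minimizations. For $p>1$ and $\kappa>0$, MM noise is therefore polynomially harder than Tsybakov noise for convex surrogate methods, although the two conditions have the same minimax exponent.

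## 1 Introduction

Most classification algorithms replace the zero-one loss by a convex surrogate, and a basic task of learning theory is to find the statistical cost of this replacement. Zhang (2004) and Bartlett, Jordan, and McAuliffe (2006) bounded the zero-one excess error by a function of the surrogate excess error. The latter also showed that the bound improves under the low-noise condition of Mammen and Tsybakov (1999).

*$\mathcal H$-consistency bounds* (Awasthi et al. 2022) adapt these inequalities to the hypothesis set $\mathcal H$ in use. For smooth surrogates, the enhanced bounds of Mao, Mohri, and Zhong (2025) have exponent $1/(2-\alpha)$ under Tsybakov noise with parameter $\alpha$. Mohri and Zhong (2025) obtained the same exponent under *Model Margin (MM) noise*, a weaker condition that constrains only the points at which a hypothesis errs.

Such inequalities analyze one surrogate at a time. They do not say what the best use of convex surrogates can achieve, or whether anything is lost in passing from Tsybakov noise to MM noise. Audibert and Tsybakov (2007) found the minimax rate under entropy conditions, using a search over an exponentially large net. They noted that only slower rates were known for boosting and SVMs, and expected the minimax rate to be within reach of such procedures.

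We answer these questions for all learners that access $\mathcal H$ through convex minimization. Suppose that the fat-shattering dimension of $\mathcal H$ at scale $u$ is $O(u^{-p})$. Throughout, we write
$$\kappa=\frac{\alpha}{1-\alpha},\qquad q=\max\{1,p\},\qquad \nu=p+\max\{2,p\}.$$
Table 1 gives the rates.

| Learner | MM noise | Tsybakov noise |
|---|---|---|
| Least squares (rate given by $\mathcal H$-consistency) | $\frac{1+\kappa}{\nu+\nu\kappa/2}$ | $\frac{1+\kappa}{\nu+\nu\kappa/2}$ |
| **Best learner with polynomially many convex minimizations** | $\frac{1+\kappa}{\nu+q\kappa}$ | $\min\{\frac{1+\kappa}{\nu+\kappa},\frac1q\}$ |
| Best unrestricted learner | $\frac{1+\kappa}{2+p+\kappa}$ | $\frac{1+\kappa}{2+p+\kappa}$ |

*Table 1: Exponent of $1/m$ in the worst-case excess error when $\mathcal H$ contains the true conditional probability. The middle row is our main result.*

**Our contributions.**

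- **Convex surrogate oracle.** We study a model that allows arbitrary convex objectives, chosen adaptively (Section 4.1). It covers reweighting, relabeling, rescaling and localization.

- **Key property.** We show how to learn, from the inputs alone, a convex surrogate whose minimizer is *pointwise* accurate outside a set of small probability (Theorem 8).

- **Optimal rates.** We derive an adaptive multi-class algorithm (Theorem 9) and prove matching lower bounds, already in the binary case (Theorem 11). The upper bounds allow misspecification.

- **Applications.** We identify exactly when convex surrogates attain the minimax exponent, when the $\mathcal H$-consistency exponent is optimal, and when the two noise conditions differ (Corollary 13).

**Relation to prior work.** The bounds of Mohri and Zhong (2025) assign the same rate to the two noise conditions. For $\kappa>0$, we show that this rate is optimal in one regime only: MM noise with $p\ge2$. Elsewhere our algorithm is polynomially faster. The gain comes from controlling the probability of a large error in the scores, about which the mean squared error carries too little information.

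## 2 Related work

**Surrogate losses and $\mathcal H$-consistency bounds.** Beyond the work above, linear excess error bounds are known for polyhedral losses (Frongillo and Waggoner 2021) and for specially designed smooth losses (Cao et al. 2025; Mohri and Zhong 2026). Our lower bounds apply to minimizing any of these convex losses over $\mathcal H$. Long and Servedio (2010) and Ben-David et al. (2012) proved limitations of a single convex surrogate over a misspecified linear class. Our lower bounds hold for well-specified sets and for adaptive sequences of surrogates.

**Fast rates.** Audibert and Tsybakov (2007) proved that $m^{-(1+\kappa)/(2+p+\kappa)}$ is the minimax rate under a sup-norm entropy condition with exponent $p$. That condition implies our fat-shattering condition. Hanneke, Wang, and Xu (2026) study optimal rates under Tsybakov noise for binary concept classes. Refitting on a shrinking region of uncertainty, as we do in Section 5.1, is an idea from active learning (Minsker 2012; Hanneke and Yang 2019). Our choice among scales follows Lepski (1990).

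**Estimation over convex sets.** Least squares can be suboptimal over large classes (Birgé and Massart 1993). Zhang (2013) combined a linear projection with least squares on its orthogonal complement. Neykov (2025) learns approximate Kolmogorov projections by subgradient descent for certain type-2 bodies, and gives conditional evidence of hardness for general bodies. Both works concern squared error. Our surrogate uses a related splitting, together with the insensitive loss of Vapnik (1995). The halving argument in Lemma 6 is a classical technique of convex geometry (Milman and Pisier 1987; Pisier 1989).

**Oracle lower bounds.** We use a black-box model in the tradition of Nemirovski and Yudin (1983). Hiding a point outside a ball is a known device in oracle lower bounds for geometric problems (Brieden et al. 1998). In our setting the learner also has a labeled sample that is correlated with the hidden point.

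**This work: the statistical cost of convex surrogates.** Our main new tools are a linear smoother that has short rows and leaves a residual of small Gaussian width, and a planted construction that matches its guarantee. The smoother exists for every convex set with the given fat-shattering exponent, with no assumption on its type or symmetry.

## 3 Preliminaries

**Learning setup and notation.** Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y=[n]$ and $n\geq2$. Write $\eta(x,y)=\mathbb P(y\mid x)$. The learner receives $m\ge2$ independent examples. A hypothesis is a map $h\colon\mathcal X\times\mathcal Y\to[0,1]$, with score vector $h(x)\in[0,1]^n$ and prediction $\mathsf h(x)=\operatorname{argmax}_y h(x,y)$. Ties are broken by a fixed rule, and we take measurability for granted.

For a classifier $g\colon\mathcal X\to\mathcal Y$, the model margin and the zero-one excess error are
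$$\mu(g,x)=\max_y\eta(x,y)-\eta(x,g(x)),\qquad \mathcal R(g)=\mathbb E[\mu(g,X)].$$
We write $\mu(h,x)$ and $\mathcal R(h)$ when $g=\mathsf h$. The squared loss is $\sum_{y'}(h(x,y')-1_{y'=y})^2$. Its excess error is $\mathbb E\|h(X)-\eta(X)\|_2^2$, and its approximation error is
$$\mathcal A=\inf_{h\in\mathcal H}\mathbb E\|h(X)-\eta(X)\|_2^2.$$

**Noise conditions.** Fix $\alpha\in[0,1)$ and $B\ge1$. Let $\gamma(x)$ be the difference between the two largest entries of $\eta(x)$. As in Mohri and Zhong (2025), the two conditions require, for all $t>0$,
$$\text{MM: }\ \sup_{h\in\mathcal H}\mathbb P[0<\mu(h,X)\le t]\le Bt^\kappa,\qquad\quad \text{Tsybakov: }\ \mathbb P[\gamma(X)\le t]\le Bt^\kappa .$$
The second implies the first, because $\mu(h,x)>0$ forces $\mu(h,x)\ge\gamma(x)$.

**Hypothesis sets.** Pairs $(x_i,y_i)_{i\le d}$ are *$u$-shattered* if there are levels $r_i$ such that, for every $\epsilon\in\{\pm1\}^d$, some $h\in\mathcal H$ satisfies $\epsilon_i(h(x_i,y_i)-r_i)\ge u$ for all $i$. The largest such $d$ is $\operatorname{fat}_{\mathcal H}(u)$. For $p>0$ and $V\ge1$, let $\mathfrak H(p,V)$ be the family of nonempty convex sets $\mathcal H$ whose restrictions to finite sets are closed and which satisfy
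$$\operatorname{fat}_{\mathcal H}(u)\le Vu^{-p}\qquad\text{for all }u\in(0,1].$$

We write $a\lesssim b$ if $a\le C\log^C(2m)\,b$, where $C$ depends only on $n,p,V,\alpha,B$. We will use the relations $\nu\ge2+p$, $\nu/q\ge2$ and $\frac{1+\kappa}{2+\kappa}=\frac1{2-\alpha}$.

**Binary classification.** In binary instances, two labels are named $\pm1$, and any other labels have probability and score zero. A function $f\colon\mathcal X\to[-1,1]$ represents the hypothesis $h(x,\pm1)=(1\pm f(x))/2$. Then $\eta$ is represented by $f^*(x)=\mathbb E[Y\mid x]$, and $\gamma=|f^*|$. A shattered set cannot contain both $(x,+1)$ and $(x,-1)$. Hence $\operatorname{fat}_{\mathcal H}(u)$ is the fat-shattering dimension of the functions $f$ at scale $2u$.

**Tools.** Let $G$ denote a standard Gaussian vector. For $K\subset\mathbb R^N$, set $w(K)=\mathbb E\sup_{a\in K-K}\langle G,a\rangle$. The first two lemmas are published results, in which $C$ is an absolute constant.

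**Lemma 1** (Alon et al. 1997; Anthony and Bartlett 1999, Theorem 12.8). *Let $u\in(0,1]$. If $K\subset[0,1]^N$, viewed as a set of functions on $[N]$, has $\operatorname{fat}_K(u/4)\le d$, then $K$ is covered by at most $\exp(C(1+d)\log^2(2N/u))$ balls of radius $u$ in $\ell_\infty$.*

**Lemma 2** (The $\ell$-position; Figiel and Tomczak-Jaegermann 1979; Pisier 1989, Chapters 2–3). *Let $D\subset\mathbb R^k$ be an origin-symmetric convex body, with norm $\|\cdot\|_D$ and dual norm $\|u\|_{D^\circ}=\sup_{a\in D}\langle u,a\rangle$. There is a positive definite matrix $T$ such that*
$$\mathbb E\|TG\|_{D^\circ}\cdot\mathbb E\|T^{-1}G\|_D\le Ck\log(2k).$$

We also need a standard comparison.

**Lemma 3.** *If $\xi\in\mathbb R^N$ consists of independent centered blocks with values in $[-1,1]^n$, then $\mathbb EF(\xi)\le\mathbb EF(2nG)$ for every convex $F$.*

*Proof.* By independence, it suffices to treat one block $\zeta$. Convexity gives $F(\zeta)\le\frac1n\sum_yF(n\zeta_ye_y)$. Under a suitable coupling, $\zeta_y$ is a conditional expectation of a uniform sign, which is a conditional expectation of $\sqrt{\pi/2}\,G_y$. Thus $\mathbb EF(n\zeta_ye_y)\le\mathbb EF(n\sqrt{\pi/2}\,G_ye_y)$. Now add an independent centered Gaussian vector to raise the covariance to $4n^2I$. By Jensen's inequality, this cannot decrease the expectation. ∎

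## 4 Learning with Convex Surrogates

This section defines the learners we consider and constructs the surrogate used by our algorithm.

### 4.1 Definition and comparison with least squares

**Definition 4** (Convex surrogate oracle). A *call* specifies finitely many pairs $(x_i,y_i)_{i\le N}$ and a convex function $F\colon\mathbb R^N\to\mathbb R$. The oracle returns some $h\in\mathcal H$ minimizing $F(h(x_1,y_1),\dots,h(x_N,y_N))$, which the learner may evaluate anywhere. The call is *linear* if $F$ is linear. A *$Q$-call learner* is a possibly randomized procedure that sees the sample, accesses $\mathcal H$ only through at most $Q$ adaptive calls, and outputs any classifier. Its guarantees must hold however the oracle breaks ties.

The pairs need not come from the sample, and $F$ need not be a sum over examples. Computation outside the calls is unrestricted. Minimizing the hinge, logistic, exponential or softmax cross-entropy loss, with any nonnegative weights and any rescaling of the scores, takes one call.

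The natural baseline is least squares. If $\eta\in\mathcal H$ and MM noise holds, the bound of Mohri and Zhong (2025) gives
$$\mathcal R(h)\le C\big(\mathbb E\|h(X)-\eta(X)\|_2^2\big)^{1/(2-\alpha)}.$$
By standard localization bounds, the empirical minimizer has expected squared-loss excess error $\lesssim m^{-2/\nu}$ (Bartlett, Bousquet, and Mendelson 2005). Together these give the first row of Table 1. A sharper analysis of least squares cannot improve that row.

**Proposition 5.** *Fix $p$ and $\alpha$. For all large $m$, there is a binary instance with $\eta\in\mathcal H\in\mathfrak H(p,2)$ and Tsybakov noise with $B=2^\kappa$, on which least squares has expected excess error at least $c\,m^{-(1+\kappa)/(\nu+\nu\kappa/2)}$. Here $c=c(p,\alpha)>0$.*

*Proof.* Let $M=\lceil m^{p/(2+p)}\rceil$ if $p\le2$, and $M=m$ otherwise. For a small constant $\varepsilon>0$, set
$$\delta=\varepsilon M^{-1/p},\qquad \zeta=\delta\sqrt{M/m},\qquad s=(\varepsilon\zeta)^{1/(2+\kappa)}.$$
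Then $\zeta$ has order $m^{-2/\nu}$, and $\delta^2\le\varepsilon\zeta$.

Put mass $1/(2M)$ on each $i\in[M]$, mass $s^\kappa/2$ on $0$, and the rest on a point where all functions equal $1$. Let $\mathcal H$ consist of the $f$ such that, for some $\omega\in[0,1]$,
$$f(0)=(2\omega-1)s,\qquad |f(i)-\tfrac12|\le\omega\delta\quad(i\in[M]).$$
Let $f^*$ be the function with $\omega=0$. The noise condition holds, and $\operatorname{fat}_{\mathcal H}(u)\le1+M1_{u\le\delta}\le2u^{-p}$.

Let $Z_i$ be the sum of $y-f^*(i)$ over the examples at $i$, let $Z=\sum_{i=1}^M|Z_i|$, and let $N_0$ count the examples at $0$. Consider the empirical loss $\sum(y-f(x))^2$ minus its value at $f^*$. It is at least $-\delta Z-2s|Z_0|$ whenever $\omega\le\frac12$. For $\omega=1$ and $f(i)=\frac12+\delta\operatorname{sign}Z_i$, it is at most $m\delta^2-2\delta Z+4s^2N_0+4s|Z_0|$. So every minimizer misclassifies $0$ if
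$$\delta Z>m\delta^2+4s^2N_0+6s|Z_0|.$$

For large $m$, the right side has mean at most $4\varepsilon m\zeta$. For $i\in[M]$, $\mathbb EZ_i^2$ has order $m/M\ge1$ and $\mathbb EZ_i^4\le C(\mathbb EZ_i^2)^2$. Hence $\mathbb EZ$ has order $\sqrt{mM}$, while $\mathbb EZ^2\le mM$. By the Paley–Zygmund inequality, $\delta Z\ge c'm\zeta$ with probability at least $c'$, for an absolute constant $c'>0$. For small $\varepsilon$, Markov's inequality now shows that the excess error is at least $s^{1+\kappa}/2$ with probability at least $c'/2$. ∎

### 4.2 Key property

We will split the residual vector by a matrix $S$. If the rows of $S$ are short, then $S$ maps label noise to a vector that is small in every coordinate. If $(I-S)\mathcal H$ has small Gaussian width, then least squares is accurate on the remaining part. The next two lemmas show that both requirements can be met.

In both lemmas, $K\subset[0,1]^N$ is the restriction of some $\mathcal H\in\mathfrak H(p,V)$ to $N\le nm$ pairs.

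**Lemma 6** (Removing a subspace). *For every real $r\ge0$, there is an orthogonal projection $P$ of rank at most $r$ such that*
$$w((I-P)K)\lesssim\sqrt N\max_{k\in\mathbb N,\ r<k\le N}k^{1/2-1/p},$$
*where an empty maximum is zero.*

*Proof.* We first prove a halving step. Let $D$ be a symmetric compact convex set in a $k$-dimensional Euclidean space, covered by at most $e^k$ balls of radius $\varepsilon$. We claim that some subspace $F$ of dimension $j=\lceil k/2\rceil$ satisfies
$$\mathbb E\sup_{a\in D}\langle P_FG,a\rangle\le C\varepsilon\sqrt k\log(2k).\tag{1}$$

Replace $D$ by its closed $\varepsilon$-neighborhood. This is a convex body covered by at most $e^k$ balls of radius $2\varepsilon$. Take $T$ from Lemma 2, with eigenvalues $\tau_1\ge\dots\ge\tau_k$. Let $F$ be spanned by eigenvectors $1,\dots,j$, and $F'$ by eigenvectors $j,\dots,k$. For any norm, $\mathbb E\|\sum_ia_iG_ie_i\|$ is nondecreasing in each $|a_i|$. Therefore
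$$\tau_j\,\mathbb E\|P_FG\|_{D^\circ}\le\mathbb E\|TG\|_{D^\circ},\qquad \tau_j^{-1}\,\mathbb E\|P_{F'}G\|_D\le\mathbb E\|T^{-1}G\|_D .$$
With $b=\mathbb E\|P_{F'}G\|_D$, it follows that $b\,\mathbb E\|P_FG\|_{D^\circ}\le Ck\log(2k)$.

By Markov's inequality, $2bD\cap F'$ has Gaussian measure at least $\frac12$ in $F'$. Let $l=\dim F'\ge k/2$. Bounding the density by its maximum shows that a ball of radius $R$ in $F'$ has Gaussian measure at most $(R\sqrt{e/l})^l$. Thus $\frac12\le e^{2l}(4b\varepsilon\sqrt{e/l})^l$. This gives $b\varepsilon\ge c\sqrt k$ and proves (1).

Next, for $1\le k\le N$, apply Lemma 1 at scale $u=(C'\log^2(2m)/k)^{1/p}$, with $C'$ a large constant. It covers $K$ by at most $e^{k/2}$ cubes of radius $u$; if $u>1$, one cube suffices. Hence $K-K$, and each of its orthogonal projections, is covered by at most $e^k$ Euclidean balls of radius $\lesssim\sqrt Nk^{-1/p}$.

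Start with $E_0=\mathbb R^N$. While $k_i=\dim E_i>r$, apply (1) to $P_{E_i}(K-K)$ to obtain $F_i\subset E_i$, and let $E_{i+1}$ be the orthogonal complement of $F_i$ in $E_i$. There are at most $\log_2(2N)$ steps. Let $P$ project onto the final space. Then $I-P=\sum_iP_{F_i}$, and so
$$w((I-P)K)\le\sum_iw(P_{F_i}K)\lesssim\sqrt N\sum_ik_i^{1/2-1/p}.\qquad∎$$

For $\sigma\in(0,1]$ and an $N\times N$ matrix $S$ with rows $S_i$, define the convex function
$$\Psi(S)=w((I-S)K)+\sum_{i=1}^N(\|S_i\|_2-\sigma)_+^2 .$$

**Lemma 7** (A smoother with short rows). *There is a matrix $S$ with $\|S\|_{\rm op}\le L:=\sqrt{\log_2(2N)}$ and*
$$\Psi(S)\lesssim\sigma^{-p}+N^{1-1/q}\sigma^{2-\nu/q}.$$

*Proof.* For $p\ge2$, take $S=0$ and apply Lemma 6 with $r=0$.

For $p<2$, start with $I_0=[N]$. Given a nonempty $I_j$ of size $N_j$, apply Lemma 6 to $K|_{I_j}$ to obtain a projection $P_j$ of $\mathbb R^{I_j}$. We choose $r$ in one of two ways.

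*Case 1: $N_j>\sigma^{-2-p}$.* Take $r=\sigma^2N_j/2$. The residual width is $\lesssim N_j^{1-1/p}\sigma^{1-2/p}$. This quantity is at most $\sigma^{-p}$ if $p\le1$, and at most $N^{1-1/p}\sigma^{1-2/p}=N^{1-1/q}\sigma^{2-\nu/q}$ if $p>1$. The squared row norms of $P_j$ sum to its rank, so at least half of its rows have norm at most $\sigma$. Let $U_j$ index these rows, and continue with $I_{j+1}=I_j\setminus U_j$.

*Case 2: $N_j\le\sigma^{-2-p}$.* Take $r=\sigma^{-p}$, set $U_j=I_j$, and stop. The residual width is $\lesssim\sqrt{N_j}\,\sigma^{1-p/2}\le\sigma^{-p}$.

There are at most $L^2$ stages, and the sets $U_j$ partition $[N]$. Define $(Sa)_i=(P_j(a|_{I_j}))_i$ for $i\in U_j$. Then $\|Sa\|_2^2\le L^2\|a\|_2^2$. Deleting coordinates does not increase Gaussian width, so $w((I-S)K)$ is at most the sum of the residual widths. Only Case 2 contributes to the row penalty, and its contribution is at most $\operatorname{rank}P_j\le\sigma^{-p}$. ∎

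The learner does not need to carry out this construction, since it can minimize $\Psi$ directly. From now on, let $J=\lceil\log_2m\rceil$ and $m'=\lfloor m/J\rfloor$.

**Theorem 8** (Pointwise accuracy from a learned surrogate). *There is a procedure $\mathrm{Fit}(A,t)$, for $A\subset\mathcal X$ and $t\in[\frac1{2m},1]$, that uses $m'$ fresh examples and polynomially many linear calls and matrix operations. It does not use $p$ or $V$. For every $\mathcal H\in\mathfrak H(p,V)$ and every $\mathcal D$, it returns $\hat h\in\mathcal H$ with*
$$\mathbb E\,\mathbb P_X\big[X\in A,\ \|\hat h(X)-\eta(X)\|_\infty>t\big]\lesssim\frac{\mathbb P(A)^{1-1/q}}{(mt^\nu)^{1/q}}+\frac{\mathcal A}{t^2}.\tag{2}$$

*Proof.* **The procedure.** Keep the examples whose inputs lie in $A$. If there are none, return any oracle answer. Otherwise, let $K\subset[0,1]^N$ be the restriction of $\mathcal H$ to all pairs $(x_i,y)$ with $x_i$ retained and $y\in\mathcal Y$. Let $z\in\{0,1\}^N$ list the one-hot labels. Set $\tau=t/6$ and $\sigma=\tau/(2n\sqrt{2\log(2N)})$.

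First, minimize $\Psi$ over $\{\|S\|_{\rm op}\le L\}$ by projected stochastic subgradient descent. A stochastic subgradient of the width term is $-Ga^\top$, where $a$ maximizes $\langle(I-S)^\top G,a\rangle$ over $K-K$. Two linear calls find $a$. The domain has Frobenius diameter at most $2L\sqrt N$, and the stochastic subgradients of $\Psi$ have second moment $O(N^2)$. After polynomially many steps, the averaged iterate $S$ satisfies $\mathbb E\Psi(S)\le\min\Psi+1$ (Nemirovski et al. 2009). Given the inputs, $S$ is independent of the labels.

Second, let $W=I-S$, and let $d(u)$ be the Euclidean distance from $u$ to $[-\tau,\tau]^N$. Define the surrogate
$$\Phi(\theta)=\|W(z-\theta)\|_2^2+d\big(S(z-\theta)\big)^2.$$
It is convex and its gradient is $O(L^2)$-Lipschitz. The Frank–Wolfe method therefore minimizes it over $K$ to within $1$ using $O(L^2N)$ linear calls (Jaggi 2013). The output $\hat\theta$ is a convex combination of restrictions of oracle answers. The same combination of those answers defines $\hat h\in\mathcal H$.

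**Errors on the sample.** Condition on the inputs and on $S$. Let $\theta^*=\mathbb Ez$ and $\xi=z-\theta^*$. Let $\theta^\circ$ be the point of $K$ nearest to $\theta^*$, and put $\delta=\theta^*-\theta^\circ$ and $\Delta=\hat\theta-\theta^\circ$. Expanding $\Phi(\hat\theta)\le\Phi(\theta^\circ)+1$ gives
$$\|W\Delta\|_2^2+d(S(z-\hat\theta))^2\le2\langle W(\xi+\delta),W\Delta\rangle+d(S(\xi+\delta))^2+1.$$
We have $2\langle W\delta,W\Delta\rangle\le2\|W\delta\|_2^2+\frac12\|W\Delta\|_2^2$, and $d$ is $1$-Lipschitz. Hence
$$\tfrac12\|W\Delta\|_2^2+d(S(z-\hat\theta))^2\le2\sup_{a\in K-K}\langle W\xi,Wa\rangle+2d(S\xi)^2+CL^2\|\delta\|_2^2+1.\tag{3}$$

The covariance of $WG$ is at most $(1+L)^2I$. By Lemma 3, the supremum in (3) has mean at most $2n(1+L)\,w(WK)$. Lemma 3 and the bound $\mathbb E(|G_1|-\lambda)_+^2\le e^{-\lambda^2/2}$ also give
$$\mathbb E\,d(S\xi)^2\le\sum_i\mathbb E\big(2n\|S_i\|_2|G_1|-\tau\big)_+^2\le8n^2\sum_i(\|S_i\|_2-\sigma)_+^2+1.$$
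So the right side of (3) has mean $\lesssim\Psi(S)+\|\delta\|_2^2+1$.

Now use the identity
$$\hat\theta-\theta^*=W\Delta-W\delta-S(z-\hat\theta)+S\xi .$$
It shows that the distance from $\hat\theta-\theta^*$ to $[-2\tau,2\tau]^N$ is at most
$$\|W\Delta\|_2+\|W\delta\|_2+d(S(z-\hat\theta))+d(S\xi).$$
Each coordinate with error above $3\tau=t/2$ contributes at least $\tau^2$ to the squared distance. Averaging over $S$ and using Lemma 7, we obtain
$$\mathbb E\,\#\{i:|\hat\theta_i-\theta_i^*|>t/2\}\lesssim t^{-2-p}+N^{1-1/q}t^{-\nu/q}+t^{-2}\|\delta\|_2^2.\tag{4}$$
When we also average over the inputs, $\mathbb EN^{1-1/q}\le(nm'\mathbb P(A))^{1-1/q}$ and $\mathbb E\|\delta\|_2^2\le m'\mathcal A$.

**Errors on a new point.** Let $e_h(x)=1_A(x)\|h(x)-\eta(x)\|_\infty$. We claim that
$$\mathbb E\sup_{h\in\mathcal H}\Big(m'\,\mathbb P[e_h(X)>t]-2\sum_{i\le m'}1_{e_h(x_i)>t/2}\Big)\lesssim t^{-p}.\tag{5}$$
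By Jensen's inequality, we may replace the first term by $\sum_i1_{e_h(x_i')>t}$ for an independent sample $(x_i')$. Condition on the unordered pairs $\{x_i,x_i'\}$. By Lemma 1, the functions $e_h$ have a $t/4$-cover $\mathcal C$ on these points with $\log|\mathcal C|\lesssim t^{-p}$.

If $\bar e\in\mathcal C$ approximates $e_h$, then $\chi=1_{\bar e>3t/4}$ satisfies $1_{e_h>t}\le\chi\le1_{e_h>t/2}$. The variables $\chi(x_i')-2\chi(x_i)$ are independent. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, their sum $Z_\chi$ satisfies $\mathbb Ee^{Z_\chi/3}\le1$. Hence $\mathbb E\max_\chi Z_\chi\le3\log|\mathcal C|$, which proves (5).

Combining (4) and (5) gives (2) with an additional term $(mt^{2+p})^{-1}$. The left side of (2) is at most $\mathbb P(A)$, so this term can be replaced by
$$\min\{\mathbb P(A),(mt^{2+p})^{-1}\}\le\mathbb P(A)^{1-1/q}(mt^\nu)^{-1/q}.\qquad∎$$

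For comparison, take $p<2$, $A=\mathcal X$ and $\mathcal A=0$. Markov's inequality applied to least squares gives the bound $(mt^\nu)^{-2/\nu}$. Theorem 8 raises the exponent from $2/\nu$ to $1/q$.

## 5 Optimal Rates under MM and Tsybakov Noise

We prove the upper bounds for any number of labels, and then the lower bounds with binary instances. Define
$$r_{\rm MM}(m)=m^{-\frac{1+\kappa}{\nu+q\kappa}},\qquad r_{\rm Tsy}(m)=m^{-\frac{1+\kappa}{\nu+\kappa}}+m^{-\frac1q}.$$

### 5.1 Multi-class classification: upper bounds

Split the sample into $J$ batches of size $m'$. Set $t_j=2^{-j}$ and $\mathcal Y_0(x)=\mathcal Y$. For $j=1,\dots,J$:

1. Let $A_j=\{x:|\mathcal Y_{j-1}(x)|\ge2\}$, and compute $h_j=\mathrm{Fit}(A_j,t_j)$ on batch $j$.
2. For $x\notin A_j$, set $\mathcal Y_j(x)=\mathcal Y_{j-1}(x)$. For $x\in A_j$, set
$$\mathcal Y_j(x)=\Big\{y\in\mathcal Y_{j-1}(x):h_j(x,y)\ge\max_{y'\in\mathcal Y}h_j(x,y')-3t_j\Big\}.$$

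The output is $\hat g(x)=\mathsf h_j(x)$, for the largest $j$ such that $\mathsf h_j(x)\in\mathcal Y_j(x)$. The index $j=1$ always qualifies. Evaluating $\hat g$ requires only $h_1(x),\dots,h_J(x)$.

**Theorem 9.** *This algorithm uses $\operatorname{poly}(m,n)$ linear calls and matrix operations, and does not use $p,V,\alpha$ or $B$. For every $\mathcal H\in\mathfrak H(p,V)$,*
$$\mathbb E\,\mathcal R(\hat g)\lesssim\begin{cases}r_{\rm MM}(m)+\mathcal A^{1/(2-\alpha)}&\text{under MM noise},\\[2pt] r_{\rm Tsy}(m)+\mathcal A^{1/(2-\alpha)}&\text{under Tsybakov noise}.\end{cases}$$

*Proof.* Let $\mathcal F_j=\{x\in A_j:\|h_j(x)-\eta(x)\|_\infty>t_j\}$. We first show that if $x\notin\mathcal F_1\cup\dots\cup\mathcal F_k$, then
$$\mu(\hat g,x)\le5t_k,\qquad\text{and}\qquad|\mathcal Y_k(x)|\ge2\ \Longrightarrow\ \gamma(x)\le5t_k.\tag{6}$$
This is trivial for $k=0$. For $k\ge1$, let $l\le k$ be the last index with $x\in A_l$. The sets $A_j$ are nested, so $h_i(x)$ is $t_i$-accurate for all $i\le l$. Call $\max_{y'}\eta(x,y')-\eta(x,y)$ the regret of the label $y$.

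At stage $i\le l$, a label of regret at most $t_i$ passes the test in step 2, and a label that passes has regret at most $5t_i$. In particular, all Bayes labels lie in $\mathcal Y_l(x)$. The label $\mathsf h_l(x)$ passes at stage $l$. Its regret is at most $2t_l$, so it also passes at every earlier stage. Thus $l$ qualifies, and $\hat g(x)\in\mathcal Y_l(x)=\mathcal Y_k(x)$. If $l<k$, this set consists of a single Bayes label. If $l=k$, all its labels have regret at most $5t_k$. This proves (6).

Put $a_j=\mathbb E\,\mathbb P(A_j)$ and $b_j=\mathbb E\,\mathbb P(\mathcal F_j)$. The set $A_j$ depends only on earlier batches. By Theorem 8 and Jensen's inequality, there is $1\le\Gamma_0\lesssim1$ such that
$$b_j\le\Gamma_0\big(a_j^{1-1/q}(mt_j^\nu)^{-1/q}+\mathcal At_j^{-2}\big).\tag{7}$$

At every point, $\hat g$ agrees with one of $h_1,\dots,h_J\in\mathcal H$. MM noise therefore gives $\mathbb E_X[\mu(\hat g,X)1_{\mu(\hat g,X)\le u}]\le JBu^{1+\kappa}$ for all $u>0$. A point that first fails at stage $j$ has $\mu(\hat g,x)\le5t_{j-1}=10t_j$, by (6). Hence, under either noise condition and for every $k\le J$,
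$$\mathbb E\,\mathcal R(\hat g)\le JB(5t_k)^{1+\kappa}+10\sum_{j\le k}t_jb_j.\tag{8}$$

In each case we choose a scale $t_*\ge m^{-1/2}$ and prove that $\mathbb E\mathcal R(\hat g)\lesssim t_*^{1+\kappa}$. This is trivial if $t_*>\frac12$. Otherwise, fix $k\le J$ with $t_*\le t_k<2t_*$.

**MM noise.** Take $t_*=\max\{m^{-1/(\nu+q\kappa)},\mathcal A^{1/(2+\kappa)}\}$. Since $a_j\le1$ and $\nu/q\ge2$, inequality (7) gives, for $j\le k$,
$$t_jb_j\lesssim t_k(mt_k^\nu)^{-1/q}+\mathcal A/t_k\le2t_k^{1+\kappa}.$$
The claim follows from (8).

**Tsybakov noise.** Let $C_1=10^\kappa B+1$ and $\Gamma=2JC_1\Gamma_0$. Take
$$t_*=\Gamma\max\big\{m^{-1/(\nu+\kappa)},\ m^{-1/(q(1+\kappa))},\ \mathcal A^{1/(2+\kappa)}\big\}.$$
Let $\varphi(t)=t^\kappa(mt^{\nu+\kappa})^{-1/q}$. The choice of $t_*$ gives
$$\varphi(t_k)\le t_k^\kappa/\Gamma,\qquad\varphi(1)\le t_k^{1+\kappa}/\Gamma,\qquad\mathcal A\le t_k^{2+\kappa}/\Gamma.$$
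Both $\varphi(t)$ and $t\varphi(t)$ are power functions, so on $[t_k,1]$ each is largest at an endpoint. By (7), for $j\le k$,
$$a_j\le C_1t_j^\kappa\quad\Longrightarrow\quad b_j\le t_k^\kappa/J\ \text{ and }\ t_jb_j\le t_k^{1+\kappa}/J.$$
On the other hand, (6) and Tsybakov noise give $a_j\le B(10t_j)^\kappa+\sum_{i<j}b_i$. By induction, $a_j\le C_1t_j^\kappa$ for all $j\le k$. The sum in (8) is therefore at most $t_k^{1+\kappa}$. ∎

The proof shows where the two conditions differ. Both limit the cost of mistakes at small margins. Only Tsybakov noise also forces the region of uncertainty $A_j$ to shrink.

### 5.2 Binary classification: lower bounds

Take $\mathcal X=\{0,1,2,\dots\}$. The hard hypothesis set is the convex hull of an $\ell_p$ ball and the true hypothesis. We show that the sample reveals too little for the learner to design a convex objective that prefers the true hypothesis to the ball.

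**Lemma 10** (A hidden hypothesis). *For each $p\ge1$, there is $c_0\in(0,1)$ with the following property. Let $\Lambda\ge1$ and $s,\rho,\pi\in(0,1]$ satisfy*
$$s\le c_0/\Lambda,\qquad\pi\le c_0,\qquad m\rho\,\pi^ps^\nu\le c_0\Lambda^{-p}.\tag{9}$$
*For every $Q$-call learner, there are a binary instance with $\eta\in\mathcal H\in\mathfrak H(p,1)$ and an oracle for $\mathcal H$ such that:*

1. *$\gamma(X)=s$ with probability $\rho$, and $\gamma(X)=1$ otherwise;*
2. *for all $h\in\mathcal H$, we have $\mu(h,X)\in\{0,s\}$ and $\mathbb P[\mu(h,X)>0]\le\rho\pi/c_0$;*
3. *the output satisfies $\mathbb E\,\mathcal R(\hat g)\ge c_0\rho\pi s-\big(2(s^2\pi)^{-p}+Q+1\big)e^{-\Lambda}$.*

*Proof.* **Parameters.** Let $C_2=e^{12}$, $\varepsilon=1/(20C_2)$ and $c_0=\varepsilon^p/6$. Set $\beta=1$ if $p\le2$, and $\beta=s\Lambda$ if $p>2$. In both cases, $s\Lambda\le\beta\le1$. Define
$$M=\big\lfloor(\varepsilon/(s\beta\pi))^p\big\rfloor,\qquad\lambda=m\rho/M.$$
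The quantity inside the floor is at least $1$, so rounding loses a factor of at most $2$. We have $M\le(s^2\pi)^{-p}$ and
$$s\beta\pi M^{1/p}\le\varepsilon,\qquad\pi M\ge\tfrac12\varepsilon^ps^{-p}\ge3\Lambda,\qquad\lambda s^2\le\beta^2/\Lambda.\tag{10}$$
For the last inequality, note that $\lambda s^2/\beta^2\le2\varepsilon^{-p}m\rho\pi^ps^{p+2}\beta^{p-2}$. The factor $s^{p+2}\beta^{p-2}$ equals $s^\nu\Lambda^{(p-2)_+}$, so (9) applies.

**Construction.** Put mass $\rho/M$ on each point of $[M]$, and the rest on $0$. All functions equal $1$ outside $[M]$, so we identify them with vectors in $\mathbb R^M$. Draw $b\in\{0,1\}^M$ with independent Bernoulli$(\pi)$ entries, and set
$$f_0=s(1-2\pi)\mathbf 1,\qquad v=-2s(b-\pi\mathbf 1),\qquad f^*=f_0+v=s(\mathbf 1-2b).$$
Let $U=\{\theta:\|\theta\|_p\le\frac12\}$. The hypothesis set is $K_b=f_0+\operatorname{conv}(U\cup\{v\})\subset[-1,1]^M$. It contains $f^*$ and the reference set $K_{\rm ref}=f_0+U$. Property 1 is immediate. Let $p'$ be the conjugate exponent of $p$.

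**Complexity.** Suppose that $K_b$ shatters $d\ge2$ coordinates at scale $2u$. On these coordinates, take an extreme point $a$ of $\{a\in[-1,1]^d:\langle a,v\rangle=0\}$. At least $d-1$ of its entries are $\pm1$. Let $f,f'\in K_b$ realize a sign pattern of $a$ and the opposite pattern. Then
$$2ud\le4u(d-1)\le\langle a,f-f'\rangle\le\|a\|_{p'}\le d^{1-1/p}.$$
Thus $d\le u^{-p}$, a bound that also holds for $d\le1$. So the hypothesis set belongs to $\mathfrak H(p,1)$.

**Disagreement.** Call $b$ *sparse* if $\sum_ib_i\le2\pi M$. By the Chernoff bound and (10), this fails with probability at most $e^{-\Lambda}$. Write $f\in K_b$ as $f_0+(1-\omega)\theta+\omega v$, with $\theta\in U$ and $\omega\in[0,1]$. If $b_i=0$, then $v_i\ge0$, so $f_i\le0$ requires $|\theta_i|\ge s/2$. At most $s^{-p}$ coordinates satisfy this. For sparse $b$, the function $f$ therefore errs on at most
$$2\pi M+s^{-p}\le(2+2\varepsilon^{-p})\pi M\le\pi M/c_0$$
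coordinates. This is property 2.

**The posterior.** Let $D_i$ be the sum of the labels observed at $i\in[M]$. Given $b$, it has mean $\pm\lambda s$ and variance at most $\lambda$. By Bernstein's inequality and (10), with probability at least $1-2Me^{-\Lambda}$,
$$s|D_i|\le\lambda s^2+s\sqrt{2\lambda\Lambda}+\tfrac43s\Lambda\le4\beta\qquad\text{for all }i.$$
Call the sample *typical* if $\max_is|D_i|\le4\beta$.

Given the sample, the $b_i$ are independent. The likelihood ratio for $b_i$ is $\ell_i=(\frac{1-s}{1+s})^{D_i}$, and its posterior mean $\pi_i$ lies between $\pi$ and $\pi\ell_i$. On a typical sample, $|\log\ell_i|\le12\beta$. Hence
$$\pi/C_2\le\pi_i\le C_2\pi\le\tfrac12,\qquad|\pi_i-\pi|\le C_2\beta\pi.\tag{11}$$

Fix a typical sample and a vector $u$ with $\|u\|_{p'}=1$. Then $\|u\|_1\le M^{1/p}$ and $\|u\|_\infty\le1$. By (11) and Bernstein's inequality, with posterior probability at least $1-e^{-\Lambda}$,
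$$\langle u,v\rangle\le2C_2s\beta\pi M^{1/p}+2s\sqrt{2C_2\pi\Lambda}\,\|u\|_2+2s\Lambda.$$
We claim that $s\sqrt{\pi\Lambda}\,\|u\|_2\le\varepsilon$. For $p\ge2$, this follows from $\|u\|_2\le1$ and $s\Lambda\le\varepsilon$. For $p<2$, we have $\beta=1$ and $\|u\|_2\le M^{1/p-1/2}$, so the quantity is at most $s\pi M^{1/p}\sqrt{\Lambda/(\pi M)}\le\varepsilon$.

It follows that $\langle u,v\rangle\le(2C_2+2\sqrt{2C_2}+2)\varepsilon\le\frac12$. By homogeneity, for every fixed $u\in\mathbb R^M$ and every typical sample,
$$\mathbb P\Big[\langle u,v\rangle>\sup_{\theta\in U}\langle u,\theta\rangle\ \Big|\ \text{sample}\Big]\le e^{-\Lambda}.\tag{12}$$

**The oracle.** A call induces a finite convex function $F$ on $\mathbb R^M$. Independently of $b$, fix a minimizer $f_F$ of $F$ over $K_{\rm ref}$. By the optimality condition, we can also fix $u_F$ such that $-u_F\in\partial F(f_F)$ and $f_F$ maximizes $\langle u_F,\cdot\rangle$ over $K_{\rm ref}$.

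Suppose that $\langle u_F,v\rangle\le\sup_{\theta\in U}\langle u_F,\theta\rangle$. Then $f_F$ also maximizes $\langle u_F,\cdot\rangle$ over $K_b$, so for every $f\in K_b$,
$$F(f)\ge F(f_F)-\langle u_F,f-f_F\rangle\ge F(f_F).$$
Define the oracle for $K_b$ to return $f_F$ whenever it is a minimizer over $K_b$, and any minimizer otherwise.

**The excess error.** Consider the reference run, in which the learner has the same sample and random seed, and every call $F$ is answered by $f_F$. Its calls and its output $g_0$ depend only on the sample and the seed. Apply (12) to each of its at most $Q$ vectors $u_F$. Given a typical sample and the seed, the actual run then coincides with the reference run with probability at least $1-Qe^{-\Lambda}$.

Whatever label $g_0$ assigns to $i$, its posterior expected regret there is at least $s\min\{\pi_i,1-\pi_i\}\ge s\pi/C_2$. Since $\mathcal R\le1$, we conclude that
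$$\mathbb E\big[\mathcal R(\hat g)1_{b\text{ sparse}}\big]\ge\rho\pi s/C_2-(2M+Q+1)e^{-\Lambda}.$$
Some sparse $b$ therefore satisfies property 3. ∎

**Theorem 11.** *For every $p>0$ and $\alpha\in[0,1)$, there is $c>0$ such that the following holds for all $m\ge2$ and $Q\ge1$. For every $Q$-call learner, there are a binary instance with $\eta\in\mathcal H\in\mathfrak H(p,1)$, satisfying MM noise with $B=1$, and an oracle for $\mathcal H$, such that*
$$\mathbb E\,\mathcal R(\hat g)\ge\frac{c\;r_{\rm MM}(m)}{\log^{1+\kappa}(mQ)}.$$
*The same statement holds with Tsybakov noise and $r_{\rm Tsy}(m)$.*

*Proof.* First let $p\ge1$, so that $q=p$. Take $\Lambda=C_0\log(mQ)$ for a large constant $C_0$. Apply Lemma 10 with each of the following choices.

| Condition | $s$ | $\rho$ | $\pi$ |
|---|---|---|---|
| MM | $(c_0/\Lambda)\,m^{-1/(\nu+p\kappa)}$ | $1$ | $c_0s^\kappa$ |
| Tsybakov | $(c_0/\Lambda)\,m^{-1/(\nu+\kappa)}$ | $s^\kappa$ | $c_0$ |
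| Tsybakov | $c_0/\Lambda$ | $s^\kappa$ | $c_0m^{-1/p}$ |

Since $\nu\ge p$, each row satisfies (9). Property 2 gives MM noise in the first row, and property 1 gives Tsybakov noise in the other two. The product $\rho\pi s$ equals $c_0(c_0/\Lambda)^{1+\kappa}$ times, respectively,
$$m^{-\frac{1+\kappa}{\nu+p\kappa}},\qquad m^{-\frac{1+\kappa}{\nu+\kappa}},\qquad m^{-\frac1p}.$$
Each of $1/s$, $1/\rho$ and $1/\pi$ is at most $(m\Lambda)^C$, with $C$ depending only on $p$ and $\kappa$. So for $C_0$ large enough, the subtracted term in property 3 is at most half of the main term. Taking the larger of the two Tsybakov bounds completes this case.

For $p<1$, the classical hypercube argument suffices, and we give it for every $p>0$. Let $s=\frac14m^{-1/(2+p+\kappa)}$, $M=\lfloor s^{-p}\rfloor$ and $\rho=s^\kappa$. Use the marginal of Lemma 10 and the hypothesis set $[-s,s]^M$, which belongs to $\mathfrak H(p,1)$. Draw $f^*$ uniformly from $\{\pm s\}^M$. Tsybakov noise holds with $B=1$, and hence so does MM noise.

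The sample distributions of two neighboring vertices have Kullback–Leibler divergence at most $3m\rho s^2/M\le\frac38$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Each sign is therefore predicted incorrectly with probability at least $\frac14$, whatever the value of $Q$. The expected excess error is at least $s^{1+\kappa}/4$. For $p<1$, this has the order of both $r_{\rm MM}(m)$ and $r_{\rm Tsy}(m)$. ∎

Theorems 9 and 11 together establish the middle row of Table 1.

## 6 Applications

**The cost of convex surrogates.** To interpret the rates, we check that the exponent of Audibert and Tsybakov (2007) remains the unrestricted benchmark in our setting. This is a routine covering argument.

**Proposition 12.** *Suppose that $\eta\in\mathcal H\in\mathfrak H(p,V)$. With no limit on the number of calls, the optimal rate under either noise condition is $m^{-(1+\kappa)/(2+p+\kappa)}$, up to logarithmic factors.*

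*Proof.* The lower bound is the hypercube argument above. For the upper bound, use the notation of Theorem 8. Finitely many nearest-point calls determine $K$ to any prescribed accuracy. The learner can thus find a $\tau/8$-cover $\mathcal C$ of $K$ in $\ell_\infty$ with $\log|\mathcal C|\lesssim\tau^{-p}$.

For $u,v\in\mathcal C$, let $I_{uv}=\{i:u_i-v_i>\tau/2\}$. Let $\|a\|_{\mathcal C}$ be the maximum of $|\sum_{i\in I}a_i|/\sqrt{|I|}$ over the nonempty sets $I=I_{uv}$, or zero if there are none. Choose $\hat\theta\in K$ to minimize $\|z-\theta\|_{\mathcal C}$. Then $\|\hat\theta-\theta^*\|_{\mathcal C}\le2\|\xi\|_{\mathcal C}$, and Lemma 3 gives $\mathbb E\|\xi\|_{\mathcal C}^2\lesssim\tau^{-p}$.

Let $u$ and $v$ approximate $\hat\theta$ and $\theta^*$. The set $I_{uv}$ contains every $i$ with $\hat\theta_i-\theta_i^*>\tau$, and $\hat\theta_i-\theta_i^*>\tau/4$ throughout $I_{uv}$. Hence $|I_{uv}|\le64\|\xi\|_{\mathcal C}^2/\tau^2$. The set $I_{vu}$ handles errors of the other sign. Together with (5), this gives (2) with $(q,\nu)$ replaced by $(1,2+p)$. The MM case of the proof of Theorem 9 then applies unchanged. ∎

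**Corollary 13.** *Let $\alpha\in(0,1)$. Consider learners with polynomially many calls, in the worst case over $\eta\in\mathcal H\in\mathfrak H(p,V)$.*

1. *Under MM noise, the minimax exponent is attainable if and only if $p\le1$.*
2. *Under Tsybakov noise, it is attainable if and only if $p\le\min\{2,1+2/\kappa\}$.*
3. *The two conditions have the same optimal exponent if and only if $p\le1$.*
4. *The exponent of least squares, as given by the enhanced $\mathcal H$-consistency bound, is optimal under MM noise if and only if $p\ge2$. It is never optimal under Tsybakov noise.*

*Proof.* Compare the entries of Table 1. We have $q=1$ exactly when $p\le1$, and $\nu=2+p$ exactly when $p\le2$. For $1<p\le2$, the inequality $\frac{1+\kappa}{2+p+\kappa}\le\frac1p$ is equivalent to $(p-1)\kappa\le2$. Finally, $\nu/2\ge q$ with equality exactly when $p\ge2$, while $\nu/2>1$ and $\frac{1+\kappa}{\nu+q\kappa}<\frac1q$ always hold. ∎

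**Examples.** Table 2 lists the exponents guaranteed by Theorem 9 at $\alpha=\frac12$. None of these guarantees needs a density assumption on the inputs.

| Hypothesis set | $p$ | $\mathcal H$-consistency | Theorem 9, MM | Theorem 9, Tsybakov |
|---|---|---|---|---|
| Bounded variation on $\mathbb R$ | $1$ | $4/9$ | $1/2$ | $1/2$ |
| Hölder ball of order $2$ on $[0,1]^3$ | $3/2$ | $8/21$ | $2/5$ | $4/9$ |
| RKHS ball with bounded kernel | $2$ | $1/3$ | $1/3$ | $2/5$ |
| Lipschitz ball on $[0,1]^3$ | $3$ | $2/9$ | $2/9$ | $2/7$ |

*Table 2: Guaranteed exponents of $1/m$ for $\alpha=\frac12$ and $\eta\in\mathcal H$. Methods tailored to a particular set may do better.*

Boosting gives a further example. Suppose that $\mathbb P(Y=+1\mid x)$ lies in the convex hull of a $\{0,1\}$-valued class of VC dimension $d\ge1$. The entropy bound for convex hulls (van der Vaart and Wellner 1996, Theorem 2.6.9) gives $p=2d/(d+2)$. The $\mathcal H$-consistency exponent is then $\frac{d+2}{2(d+1)(2-\alpha)}$, which is familiar from regularized boosting (Blanchard, Lugosi, and Vayatis 2003). Here a linear call is a weighted classification problem over the base class. Since $p<2$, Theorem 9 improves this exponent for every $d$ and every $\alpha>0$, under either noise condition, using only an exact base learner.

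## 7 Conclusion

We determined the optimal classification rates of learners based on convex surrogate minimization, for every fat-shattering exponent and every $\alpha\in[0,1)$. A learned surrogate, applied at successively finer scales, attains them. For $p>1$ and $\alpha>0$, passing from Tsybakov noise to MM noise has a polynomial cost that appears neither in $\mathcal H$-consistency bounds nor in minimax rates.

Our lower bounds are worst-case statements in the oracle model, so they do not restrict algorithms that use an explicit description of a particular hypothesis set. Our upper bounds assume convexity of the probability model. Extending them to convex sets of logits, and determining the logarithmic factors, remain open.
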